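# Sharp Thresholds for the Number of Extra Indices in Iterative Hard Thresholding

Claude

*Autonomous unpublished manuscript*

Haddock, Needell, Zaeemzadeh and Rahnavard studied a variant of iterative hard thresholding (IHT) that keeps $\tilde k$ extra entries besides the $k$ largest. We ask how large $\tilde k$ can be. We consider an $m\times N$ Gaussian matrix with $k\log(eN/k)=o(m)$, unit step size, and extra indices chosen independently of the matrix, with $\tilde k/m\to\rho$. For any schedule of extra indices, with high probability, the noiseless error decays geometrically for exponentially many iterations if $\rho<3-2\sqrt2$, and grows geometrically over any fixed number of iterations if $\rho>1/2$. Both constants are sharp. When $m=o(N)$ and the indices are redrawn at random every $L$ iterations, we find the exact threshold and rate for each $L$. For $L=1$ and step size $\mu$, the threshold is $1/\mu-1/2$ for all highly redundant, asymptotically tight frames whose restricted isometry constants of order $k\log(eN/k)$ tend to zero.

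## I. Introduction

Iterative hard thresholding [1] recovers a $k$-sparse signal by alternating a gradient step with truncation to $k$ entries. In the asynchronous methods of [2, 3], a processor also keeps the entries in a set of indices supplied from outside. We call such a set a *hint*. Haddock, Needell, Zaeemzadeh and Rahnavard [4] isolated this step as the algorithm $\mathrm{IHT}_{k,\tilde k}$, in which $\tilde k$ extra indices may come from chance, prior knowledge or other processors. They showed that the usual IHT guarantee holds for arbitrary hints under a restricted isometry property (RIP) of order $3k+2\tilde k$.

That hypothesis requires $m\gtrsim\tilde k\log(eN/\tilde k)$ measurements [5, Ch. 10], so it charges as much for a suggested index as for an unknown one. This paper asks how many extra indices the algorithm can actually carry, and whether the answer depends on how stale they are. For Gaussian matrices with $k\log(eN/k)=o(m)$ and unit step size, the answers are as follows.

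| Choice of hints | Critical value of $\tilde k/m$ |
|---|---|
| any schedule independent of the matrix | between $3-2\sqrt2$ and $1/2$ (Theorem 1) |
| one fixed set | $3-2\sqrt2$ (Theorem 1) |
| random, redrawn every $L$ steps, $m=o(N)$ | an explicit $\rho_L$, with $\rho_1=\rho_2=\frac12$ and $\rho_3=\frac{\sqrt{13}-1}{6}$ (Theorem 2) |

Below the critical value we prove linear convergence up to the noise level. For general schedules this covers exponentially many iterations, and for the random schedules it covers all iterations. Above the critical value we prove geometric growth of the error over any fixed number of iterations as $m\to\infty$. Theorem 3 extends the case $L=1$ to deterministic, nearly tight RIP matrices and other step sizes. Proposition 4 shows that the logarithm in [4] is needed if hints may depend on the data.

Besides [4], the closest algorithmic result is that of Carrillo and Barner [6], who treat a fixed, correct part of the support under an RIP whose order includes that part. Mansour and Saab [7] give Gaussian measurement bounds for weighted $\ell_1$-minimization with one fixed, possibly wrong, support estimate. Cartis and Thompson [8] give sufficient conditions for ordinary IHT with Gaussian matrices. For a fixed set, $3-2\sqrt2$ is the classical stability limit $(1+\sqrt\rho)^2=2$ of gradient descent on $\rho m$ Gaussian columns. We know of no earlier sharp threshold for changing hints, nor of a guarantee for them with $\tilde k$ proportional to $m$ when $m=o(N)$.

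Our proofs eliminate the hint coordinates and study the memory term that they leave on the remaining ones. This is the cavity idea behind the Onsager correction [9] and dynamical mean-field theory [10, 11]; the framework of [11] includes smooth gradient methods on random feature subsets. Here the memory term has nonnegative coefficients, which are smallest for disjoint hints and largest for a fixed hint. This lets us compare all schedules and control the discontinuous thresholding step.

## II. Notation

We observe $y=Ax+e$, where $A\in\mathbb R^{m\times N}$ and $x$ has support $S$ with $|S|\le k$, $k\ge1$. Let $P_U$ be the projection onto the coordinates in $U$, and let $A_U$ be the corresponding column submatrix. Put $G=A^\top A$ and $B=G-I$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|v\|_{(j)}$ for the Euclidean norm of the $j$ entries of $v$ of largest magnitude.

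Given hints $R_1,R_2,\dots$, the algorithm starts at $x^{(0)}=0$ and computes
$$b_n=x^{(n-1)}+\mu A^\top(y-Ax^{(n-1)}),\qquad x^{(n)}=P_{\Gamma_n\cup R_n}b_n,$$
where $\Gamma_n$ indexes the $k$ entries of $b_n$ of largest magnitude. As in [2], $R_n$ may meet $\Gamma_n$. The step size is $\mu=1$ except in Theorem 3.

Set $r_n=x^{(n)}-x$, $w_n=b_n-x$ and $\nu(r)=\|r\|+\|Ar\|$. Then
$$r_n=P_{S\cup\Gamma_n\cup R_n}w_n-\zeta_n,\qquad \operatorname{supp}\zeta_n\subset S\setminus R_n,\qquad \|\zeta_n\|\le\|P_{\Gamma_n\setminus S}w_n\|.\tag{1}$$
Indeed, $\zeta_n=P_{S\setminus(\Gamma_n\cup R_n)}b_n$, we have $|S\setminus\Gamma_n|\le|\Gamma_n\setminus S|$, and $b_n=w_n$ off $S$.

Our upper bounds hold for every $e$. They therefore apply to a general signal with best $k$-term approximation $x^k$ after replacing $(x,e)$ by $(x^k,\,e+A(x-x^k))$, as in [4].

Through Theorem 2, $A$ has independent $N(0,1/m)$ entries, $|R_n|=\tilde k$, and
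$$m\to\infty,\qquad \tilde k/m\to\rho\in(0,\infty),\qquad k\log(eN/k)=o(m).\tag{2}$$
Statements are for sufficiently large $m$. Constants never depend on the dimensions or on the particular hint sets. Inside proofs, $C_T$ may depend on a time horizon $T$, while $C$ may not. An event is *overwhelmingly likely* if it has probability at least $1-e^{-cm}$, where $c>0$ may depend on all fixed parameters.

We use standard net arguments, concentration of Lipschitz functions in Gauss space and on the sphere, and the Hanson–Wright inequality [12]. We also use the following singular value bound [5, Ch. 9]: for fixed $U$, with probability at least $1-2e^{-mt^2/2}$,
$$\bigl|\|A_Uv\|-1\bigr|\le\sqrt{|U|/m}+t\quad\text{for all unit vectors }v.\tag{3}$$

If $|U|/m\to\rho$, the expected spectral moments of $A_U^\top A_U$ converge to those of the Marchenko–Pastur law $\mathrm{MP}_\rho$ [13]. Its upper edge is $(1+\sqrt\rho)^2$, and for $\rho\le1$ its lower edge is $(1-\sqrt\rho)^2$. With $W=A_UA_U^\top$, define
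$$d_\ell=\int(t-1)^\ell\,d\mathrm{MP}_\rho(t),\qquad \phi_\ell=\rho(d_\ell+d_{\ell-1})=\lim\frac1m\mathbb E\operatorname{tr}W(W-I)^{\ell-1}.$$
The transform $s(z)=\int(z-t)^{-1}d\mathrm{MP}_\rho(t)$ satisfies $\rho zs^2-(z-1+\rho)s+1=0$. Expanding in powers of $(z-1)^{-1}$ gives
$$d_0=1,\qquad d_{n+1}=\sum_{j=0}^{n-1}\phi_{n-j}d_j\quad(n\ge0).\tag{4}$$
Thus each $d_\ell$ is a polynomial in $\rho$ with nonnegative coefficients. The first few are $d_1=0$, $d_2=\rho$, $d_3=\rho^2$ and $d_4=2\rho^2+\rho^3$.

A *kernel* is an array $K(n,j)\ge0$, $0\le j<n$. Its *resolvent* $F$ is defined by
$$F(i,i)=1,\qquad F(n+1,i)=\sum_{j=i}^{n-1}K(n,j)F(j,i)\quad(n\ge i).$$
Note that $K(n,j)\le F(n+1,j)$. By induction,
$$a_{n+1}\le\sum_{j=1}^{n-1}K(n,j)a_j+\epsilon_{n+1}\ \ (n\ge0)\quad\Longrightarrow\quad a_n\le\sum_{i=1}^nF(n,i)\epsilon_i.\tag{5}$$

## III. Main Results

We first show that overlap between hints can only increase the relevant moments.

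**Lemma 1.** *Let $X_1,\dots,X_\ell\in\{G,B\}$ and let $U_1,\dots,U_\ell$ be fixed index sets. Then*
$$\mathbb E\operatorname{tr}(P_{U_1}X_1\cdots P_{U_\ell}X_\ell)=\sum_\pi a_\pi\prod_{V\in\pi}\Bigl|\bigcap_{t\in V}U_t\Bigr|,$$
*where $\pi$ ranges over the partitions of $\{1,\dots,\ell\}$ and the weights $a_\pi\ge0$ do not depend on the sets. If $X_\ell=G$, the partition into singletons has weight $m^{1-\ell}$.*

*Proof.* The trace is the sum of $\prod_t(X_t)_{i_ti_{t+1}}$ over $i_t\in U_t$, with $i_{\ell+1}=i_1$. Substitute $G_{ij}=\sum_pA_{pi}A_{pj}$ and $B_{ij}=G_{ij}-\mathbb EG_{ij}$. By Wick's formula [14], the expectation is a sum over pairings of the $2\ell$ Gaussian factors, omitting those that pair the two factors of one $B$. After summing over row indices, each pairing contributes a nonnegative constant times the indicator that $t\mapsto i_t$ is constant on the blocks of some partition. Summing over the $i_t$ gives the formula.

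The singleton weight is the expectation at distinct indices. If $X_\ell=G$, this is $\mathbb E\operatorname{tr}(a_1a_1^\top\cdots a_\ell a_\ell^\top)=m^{1-\ell}$, where the $a_t$ are independent columns. ☐

Fix a horizon $T$, deterministic hints $R_1,\dots,R_T$, and a deterministic set $J_0$ with $|J_0|=o(m)$. Call $J$ *admissible* if $J\supset J_0$ and $|J\setminus J_0|\le(T+1)k$. By (2), there are $e^{o(m)}$ admissible sets. For a word $\omega=(t_1,\dots,t_\ell)$ with letters in $\{1,\dots,T\}$, put
$$\Pi^J_\omega=P_{R_{t_1}\setminus J}\,B\,P_{R_{t_2}\setminus J}\cdots B\,P_{R_{t_\ell}\setminus J},\qquad Q^J_\omega=A\Pi_\omega^JA^\top,\qquad \kappa_\omega=\frac1m\mathbb E\operatorname{tr}Q_\omega^\emptyset .$$
We abbreviate $\Pi^J_{n,i}=\Pi^J_{(n,n-1,\dots,i)}$ and $\kappa(n,j)=\kappa_{(n,n-1,\dots,j+1)}$. In Lemma 1, keeping only the singleton partition gives a lower bound, and making all the sets equal gives an upper bound. Hence
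$$(\tilde k/m)^\ell\le\kappa_\omega\le\phi_\ell+o(1).\tag{6}$$

**Lemma 2.** *Fix $\delta\in(0,1)$. It is overwhelmingly likely that, for all admissible $J$, all $n\le T$ and all words $\omega$ of length at most $2T$,*
$$\|P_JBP_J\|\le\delta,\qquad\|A_{J\cup R_n}\|\le2+\sqrt\rho,$$
$$\bigl|\tfrac1m\operatorname{tr}Q_\omega^J-\kappa_\omega\bigr|\le\delta,\qquad\|P_JB\Pi_\omega^JBP_J-\kappa_\omega P_J\|\le\delta .$$

*Proof.* By a union bound it suffices to treat one $J$ and one $\omega$. The first two estimates follow from (3).

Let $U=\bigcup_{t\le T}R_t$. By (3), $\|A_U\|$ has bounded moments, and the event $\|A_U\|\le C_T$ is overwhelmingly likely. On this event, $\frac1m\operatorname{tr}Q_\omega^\emptyset$ is a bounded, $C_Tm^{-1/2}$-Lipschitz function of $A_U$ in the Frobenius norm. Extend it to a bounded function with the same Lipschitz constant. The extension has mean $\kappa_\omega+o(1)$, so Gaussian concentration makes $|\frac1m\operatorname{tr}Q_\omega^\emptyset-\kappa_\omega|\le\delta/4$ overwhelmingly likely. Since $Q^J_\omega-Q_\omega^\emptyset$ has rank at most $2T|J|$,
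$$\tfrac1m\bigl|\operatorname{tr}Q_\omega^J-\operatorname{tr}Q_\omega^\emptyset\bigr|\le o(1)\,(1+\|A_U\|)^{4T}.\tag{7}$$
This gives the third estimate, with $\delta/2$ in place of $\delta$.

Finally, the $J\times J$ block of $B\Pi^J_\omega B$ is $A_J^\top QA_J$, where $Q=Q^J_\omega$ is independent of $A_J$. Condition on $Q$ with $\|Q\|\le C_T$. For unit vectors $u,v$, Hanson–Wright bounds the probability of
$$|u^\top A_J^\top QA_Jv-\langle u,v\rangle\operatorname{tr}Q/m|>\delta/4$$
by $2e^{-cm}$. A union bound over a pair of $1/4$-nets costs a factor $81^{|J|}=e^{o(m)}$ and gives the last estimate. ☐

Because Lemma 2 is uniform in $J$, we may apply it to the data-dependent set
$$J=J_0\cup S\cup\Gamma_1\cup\dots\cup\Gamma_T.$$
For $n\ge1$ write $h_n=P_Jr_n$ and $z_n=r_n-h_n$, and put $h_0=r_0$, $z_0=0$. We have $w_{n+1}=-Br_n+A^\top e$, and (1) gives $z_n=P_{R_n\setminus J}w_n$ for $n\geq1$. Therefore
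$$z_n=\sum_{j=0}^{n-1}(-1)^{n-j}\,\Pi^J_{n,j+1}(Bh_j-A^\top e),\qquad P_Jw_{n+1}=-P_J(Bh_n-A^\top e)-P_JBz_n.\tag{8}$$
With $\alpha_n=\|P_{J\setminus S}w_n\|$, (1) also gives
$$\|P_{J\setminus S}h_n\|\le\alpha_n,\qquad\|P_S(h_n-w_n)\|\le\alpha_n.\tag{9}$$
Thus thresholding only shrinks the error off $S$, and its effect on $S$ is controlled by the error off $S$. Treating the two parts in that order avoids the constant factor that the usual IHT proof loses at each step.

**Lemma 3.** *Let $0<\theta_0<\theta<1$ and $C_0\geq1$, and let $K$ be a kernel whose resolvent satisfies $F(n,i)\le C_0\theta_0^{n-i}$. For every sufficiently large $T$ there is $\delta>0$ with the following property. Suppose that the estimates of Lemma 2 hold and that, up to time $T$ and for all admissible $J$,*
$$\kappa(n,j)\le K(n,j)+\delta,\qquad\|\Pi^J_{n,i}\|\le C_0\theta_0^{n-i}.$$
*Then, for every starting vector, every $k$-sparse $x$ and every $e$,*
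$$\nu(r_T)\le\tfrac12\theta^T\nu(r_0)+C_T\|e\|,\qquad \max_{n\le T}\nu(r_n)\le C_T(\nu(r_0)+\|e\|).$$

*Proof.* By (1) and Lemma 2,
$$\nu(r_{n+1})\le C\|P_{J\cup R_{n+1}}w_{n+1}\|\le C(\nu(r_n)+\|e\|),$$
which proves the second claim. Write $\nu_0=\nu(r_0)$, and let $\Delta$ denote any bound of the form $C_T(\delta\nu_0+\|e\|)$.

Substitute the first formula of (8) into the second. The term containing $h_0$ has norm at most $C\theta_0^n\nu_0$, because $\|P_{J\cup R_1}Br_0\|\le C\nu_0$. Lemma 2 applies to the terms containing $h_1,\dots,h_n$. For $0\le n<T$ we obtain
$$\Bigl\|P_Jw_{n+1}-\sum_{j=1}^{n-1}(-1)^{n-j+1}\kappa(n,j)h_j\Bigr\|\le C\theta_0^n\nu_0+\Delta .$$
Let $\sigma_n=\|P_Sw_n\|$. Restricting to $J\setminus S$ and to $S$, and using (9), gives
$$\alpha_{n+1}\le\sum_{j=1}^{n-1}K(n,j)\alpha_j+C\theta_0^n\nu_0+\Delta,$$
$$\sigma_{n+1}\le\sum_{j=1}^{n-1}K(n,j)(\sigma_j+\alpha_j)+C\theta_0^n\nu_0+\Delta .$$
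By (5), $\alpha_n\le Cn\theta_0^n\nu_0+\Delta$. Since $K(n,j)\le C_0\theta_0^{n+1-j}$, a second use of (5) gives $\sigma_n\le Cn^3\theta_0^n\nu_0+\Delta$. Now $\|h_n\|\le\sigma_n+2\alpha_n$, and (8) gives $\|z_n\|\le Cn^4\theta_0^n\nu_0+\Delta$. Thus
$$\nu(r_T)\le(CT^4\theta_0^T+C_T\delta)\nu_0+C_T\|e\|.$$
Choose $T$ large and then $\delta$ small. ☐

**Lemma 4.** *Suppose that the estimates of Lemma 2 hold, $x^{(0)}=0$ and $e=0$. Let $f_n=F(n,0)$, where $F$ is the resolvent of $\kappa$, and let $\xi_n=\kappa_{(1,\dots,n-1,n,n-1,\dots,1)}$. Then, for $1\le n\le T$,*
$$\|r_n\|^2\ge(f_n^2+\xi_n-C_T\delta)\|x\|^2 .$$

*Proof.* Take $\|x\|=1$, and let the constants in $O(\delta)$ depend on $T$. Now $h_0=-x$ is supported in $J$, so (8) and Lemma 2 give
$$P_Jw_{n+1}=\sum_{j=0}^{n-1}(-1)^{n-j+1}\kappa(n,j)h_j+O(\delta).$$
By (9) and induction, $\alpha_n=O(\delta)$ and $h_n=(-1)^{n+1}f_nx+O(\delta)$. Consequently,
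$$z_n=(-1)^{n+1}\sum_{j<n}f_j\,\Pi^J_{n,j+1}Bx+O(\delta).$$
By Lemma 2, $\langle\Pi^J_{n,j+1}Bx,\Pi^J_{n,i+1}Bx\rangle=\kappa_{(j+1,\dots,n,\dots,i+1)}+O(\delta)$. All the $\kappa_\omega$ and $f_j$ are nonnegative, so keeping only $i=j=0$ gives $\|z_n\|^2\ge\xi_n-O(\delta)$. Finally, $h_n$ and $z_n$ are orthogonal. ☐

We can now treat every schedule that is independent of the matrix. Such a schedule may use any knowledge of the signal. Define
$$\gamma_-=\tfrac12\bigl(\rho+\sqrt{\rho^2+4\rho}\bigr),\qquad\gamma_+=\rho+2\sqrt\rho .$$
Then $\gamma_+<1$ exactly when $\rho<3-2\sqrt2$, and $\gamma_->1$ exactly when $\rho>1/2$.

**Theorem 1.** *Assume (2), and let the hints be deterministic or independent of $A$.*

*(a) If $\gamma_+<\theta<1$, there are $C,c>0$ such that the following is overwhelmingly likely. For all $k$-sparse $x$, all noise vectors $e$ and all $n\le\exp(cm)$,*
$$\|x-x^{(n)}\|\le C\theta^n\|x\|+C\|e\|.$$

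*(b) There is $c_0=c_0(\rho)>0$ such that, for each fixed $T$, the following is overwhelmingly likely. For all $k$-sparse $x$, with $e=0$, and all $n\le T$,*
$$\|x-x^{(n)}\|\ge c_0\gamma_-^n\|x\|.$$

*(c) If all hints are equal, the bound in (b) can be replaced by $\frac12d_n\|x\|$, and $d_n^{1/n}\to\gamma_+$ along even $n$.*

*Proof.* Condition on the hints and take $J_0=\emptyset$.

(a) Choose $\gamma_+<\theta_1<\theta_0<\theta$ and let $K(n,j)=\phi_{n-j}$. By (4), the resolvent is $F(n,i)=d_{n-i}\le\gamma_+^{n-i}$. By (6), $\kappa(n,j)\le K(n,j)+o(1)$.

It remains to bound $\Pi^J_{n,i}$. For any two hints $R,R'$ and any integer $p\ge1$, Lemma 1 gives
$$\mathbb E\|P_{R'}BP_R\|^{2p}\le\mathbb E\operatorname{tr}(P_RBP_{R'}B)^p\le\mathbb E\operatorname{tr}(P_RB)^{2p}\le\tilde k\,\mathbb E\|P_RBP_R\|^{2p}.$$
By (3), $\|P_RBP_R\|\le(\gamma_++o(1))\exp(CZ)$ for some $Z\ge0$ with $\mathbb P(Z>t)\le2e^{-mt^2/2}$. The last expectation is therefore at most $C(\gamma_++o(1))^{2p}\exp(Cp^2/m)$. For $p=\lfloor\eta m\rfloor$ with a small fixed $\eta>0$, this is at most $C\theta_1^{2p}$.

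By Markov's inequality, $\|P_{R'}BP_R\|\le\theta_0$ is overwhelmingly likely. Applying this to consecutive hints gives $\|\Pi^J_{n,i}\|\le\theta_0^{n-i}$ for every $J$.

Lemma 3 thus applies to any given block of $T$ iterations, except with probability $e^{-c'm}$. Take a union bound over the first $e^{c'm/2}$ blocks and iterate the lemma, starting from $\nu(r_0)\le3\|x\|$.

(b) By (6), $f_n\ge f_n^*-o(1)$, where $f_n^*$ is the corresponding sequence for the kernel $\rho^{n-j}$. It satisfies
$$f_0^*=1,\qquad f_1^*=0,\qquad f^*_{n+1}=\rho(f_n^*+f^*_{n-1})\quad(n\ge1).$$
Since $\gamma_-^2=\rho\gamma_-+\rho$ and $f_2^*,f_3^*>0$, induction gives $f_n^*\ge c(\rho)\gamma_-^n$ for $n\ge2$. Apply Lemma 4 with $\delta$ small, using $\xi_1\to\rho$ for $n=1$.

(c) Here $\kappa(n,j)\to\phi_{n-j}$, so $f_n\to d_n$ by (4), and Lemma 4 applies again. The maximum of $|t-1|$ on the support of $\mathrm{MP}_\rho$ is $\gamma_+$, which gives the limit. ☐

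Between the two constants, the outcome depends on how long each hint is kept. For $L\ge1$, define
$$M=\begin{pmatrix}d_L+d_{L+1}&d_{L-1}+d_L\\ d_{L+1}&d_L\end{pmatrix},\qquad\beta=\phi_{2L}+\phi_{2L-1},\qquad\gamma_L=\max\{\lambda,\sqrt\beta\}^{1/L},$$
where $\lambda$ is the spectral radius of $M$. As a function of $\rho$, the rate $\gamma_L$ is continuous and increases strictly from $0$ to $\infty$. Let $\rho_L$ be the solution of $\gamma_L=1$. In particular, $\gamma_1=\gamma_-$ and $\rho_1=1/2$.

**Theorem 2.** *Assume (2) and $m=o(N)$, and fix $L$. In each epoch of $L$ consecutive iterations, use one uniformly random set of size $\tilde k$, drawn independently of everything else.*

*(a) If $\rho<\rho_L$ and $\gamma_L<\theta<1$, there is $C$ such that it is overwhelmingly likely that $A$ has the following property. For all $k$-sparse $x$, all $e$ and all $n\geq0$,*
$$\bigl(\mathbb E\|x-x^{(n)}\|^2\bigr)^{1/2}\le C\theta^n\|x\|+C\|e\|,$$
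*where the expectation is over the hints.*

*(b) For every $\rho$ there is $c_0=c_0(\rho,L)>0$ such that, for each fixed $T$, the following is overwhelmingly likely. For all $k$-sparse $x$, with $e=0$, and all multiples $n\le T$ of $L$,*
$$\|x-x^{(n)}\|\ge c_0\gamma_L^n\|x\|.$$

*Moreover, $\rho_L\to3-2\sqrt2$ as $L\to\infty$.*

*Proof.* Let $T$ be a multiple of $L$. Let $J_0$ consist of the indices drawn in at least two of the first $T/L$ epochs. Two draws share $j$ or more indices with probability at most $2^{\tilde k}(\tilde k/N)^j$. Taking $j=\lceil m/\sqrt{\log(N/m)}\rceil$ shows that $|J_0|\le T^2j=o(m)$ is overwhelmingly likely. Condition on hints with this property. For each fixed admissible $J$, the sets $U_s=R_{sL}\setminus J$ are disjoint, so the matrices $W_s=A_{U_s}A_{U_s}^\top$ are independent.

*The kernel.* The matrix $Q_\omega^J$ has one factor $W_s(W_s-I)^{\ell-1}$ for each maximal run of $\ell$ letters of $\omega$ in epoch $s$. By rotation invariance, this factor has expectation $(\phi_\ell+o(1))I$. Using (7) with $J=J_0$, we get
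$$\kappa(n,j)=K(n,j)+o(1),\qquad K(n,j)=\prod_s\phi_{\ell_s},$$
where the $\ell_s$ are the sizes of the nonempty intersections of $\{j+1,\dots,n\}$ with the epochs.

Put $Y_s=W_s(W_s-I)^{L-1}$, so that $\mathbb EY_s^2=(\beta+o(1))I$. The word defining $\xi_{tL}$ gives the matrix $Y_1\cdots Y_{t-1}W_t(W_t-I)^{2L-2}Y_{t-1}\cdots Y_1$. Taking expectations from the middle outwards yields
$$\xi_{tL}=\phi_{2L-1}\beta^{t-1}+o(1).\tag{10}$$

*The resolvent.* Let $F$ be the resolvent of $K$. Fix $i$ and write $F_n=F(n,i)$. At a multiple $n\ge i$ of $L$, put $v=F_n+F_{n+1}$ and $g=F_{n+1}$. The product form of $K$ gives
$$F_{n+\ell+1}=\phi_\ell v+\sum_{j=1}^{\ell-1}\phi_{\ell-j}F_{n+j}\qquad(1\le\ell\le L).$$
By (4) and induction,
$$F_{n+\ell}=d_\ell v+d_{\ell-1}g\qquad(1\le\ell\le L+1).$$
Hence one epoch multiplies $(v,g)^\top$ by $M$. The entries of $M^2$ are positive, so the Perron–Frobenius theorem and the periodicity of $K$ give
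$$F(n,i)\le C\lambda^{(n-i)/L},\qquad F(tL,0)\ge c(\rho,L)\lambda^t\quad(t\ge2).\tag{11}$$
Part (b) follows from Lemma 4, (10) and (11).

*The products $\Pi^J_{n,i}$.* For (a), choose $\gamma_L<\theta_0<\theta$ and $\sqrt\beta<\eta_1<\eta=\theta_0^L$. Fix $J$. By Lemma 2, it is overwhelmingly likely that $\|Y_s\|\le C$ and $\frac1m\operatorname{tr}Y_s^2\le\eta_1^2$ for all $s$. Condition on spectra with these properties, and let $\Lambda_s$ be the diagonal matrix of eigenvalues of $Y_s$.

For a fixed unit vector $u$, rotation invariance shows that $\|Y_t\cdots Y_1u\|$ has the law of $\prod_{s\le t}\|\Lambda_su_s\|$, where the $u_s$ are independent and uniform on the sphere. Each factor has mean at most $\eta_1$ and is $C$-Lipschitz in $u_s$. The arithmetic–geometric mean inequality and concentration give
$$\mathbb P(\|Y_t\cdots Y_1u\|>\eta^t)\le\mathbb P\Bigl(\frac1t\sum_{s\le t}\|\Lambda_su_s\|>\eta\Bigr)\le e^{-c_1tm},$$
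with $c_1$ independent of $T$. Take a union bound over a $1/2$-net of size $5^m$. For $t\ge3/c_1$ it gives $\|Y_t\cdots Y_1\|\le2\eta^t$, except with probability $e^{-m}$. Shorter products have norm at most $C$.

The same argument applies to any run of consecutive epochs, and a union bound covers all admissible $J$. Each $\Pi^J_{n,i}$ either lies within one epoch, or consists of such a product (possibly empty) and two end factors of norm at most $C$. Hence $\|\Pi^J_{n,i}\|\le C_0\theta_0^{n-i}$, with $C_0$ independent of $T$.

*All iterations.* Fix $T$ and $\delta$ as in Lemma 3. We have shown that its hypotheses hold with probability at least $1-e^{-cm}$ over $A$ and the hints of one block. By Markov's inequality, for all $A$ outside a set of probability $e^{-cm/2}$, they fail with conditional probability at most $e^{-cm/2}$.

We may also assume that $\|Av\|\le2\|v\|$ for all $k$-sparse $v$. Then any $2k+\tilde k$ columns form a matrix of norm at most $C\sqrt m$, and (1) gives $\nu(r_{n+1})\le Cm(\nu(r_n)+\|e\|)$ for arbitrary hints. Thus, from any starting vector,
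$$\bigl(\mathbb E\,\nu(r_T)^2\bigr)^{1/2}\le\bigl(\tfrac12\theta^T+(Cm)^Te^{-cm/4}\bigr)\nu(r_0)+C_T\|e\|\le\theta^T\nu(r_0)+C_T\|e\|.$$
In the same way, the intermediate errors are at most $C_T(\nu(r_0)+\|e\|)$ in $L^2$. Given $A$, the blocks of hints are independent and identically distributed, so iterating proves (a).

Finally, let $L\to\infty$. If $\rho<3-2\sqrt2$, then $d_\ell\le\gamma_+^\ell\to0$, so $\lambda,\beta\to0$. If $\rho>3-2\sqrt2$, then $\mathrm{MP}_\rho$ has mass above $2$, so $\beta=\rho\int t^2(t-1)^{2L-2}d\mathrm{MP}_\rho\to\infty$. ☐

For hints redrawn at every step, the threshold does not rely on Gaussian entries. Let $\delta_j(A)=\max_{|U|\le j}\|P_UBP_U\|$ be the usual RIP constant.

**Theorem 3.** *Fix $\mu\in(0,2)$ and $\rho>0$, and put $D=\lceil k\log(eN/k)\rceil$. Consider any sequence of matrices with*
$$m/N\to0,\qquad\bigl\|\tfrac mNAA^\top-I\bigr\|\to0,\qquad\delta_{2D}(A)\to0.$$
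*At each iteration, put each index in the hint independently with probability $q=\rho m/N$.*

*(a) If $\rho<1/\mu-1/2$, there are $C$ and $\theta<1$ such that the inequality in Theorem 2(a) holds for all large $m$, all $n$, all $k$-sparse $x$ and all $e$.*

*(b) If $\rho>1/\mu-1/2$, there are $c_0>0$ and $\theta>1$ with the following property. For $e=0$, each fixed even $n$ and any sequence of $k$-sparse signals, $\|x-x^{(n)}\|\ge c_0\theta^n\|x\|$ with probability tending to one.*

*Proof.* Write $\delta=\delta_{2D}(A)$. The hypotheses imply $k\le m$, and hence $k/D\to0$. The RIP gives $\|A^\top u\|_{(D)}\le2\|u\|$ for all $u$, and $\|Bv\|_{(D)}\le\delta\|v\|$ for $D$-sparse $v$. In this proof let $z_n=P_{R_n}w_n$ and $h_n=r_n-z_n$ for $n\ge1$. By (1), $h_n=P_{(S\cup\Gamma_n)\setminus R_n}w_n-\zeta_n$ is $2k$-sparse and orthogonal to $z_n$.

*One step.* Condition on the first $n$ hints. Put $u=Ar_n-e$, $\tau=\nu(r_n)+\|e\|$, $w=w_{n+1}=r_n-\mu A^\top u$ and $z=z_{n+1}$. Since $q\to0$ and $\|qAA^\top-\rho I\|\to0$,
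$$\|w\|_{(D)}\le C\tau,\qquad\sqrt q\,\|w\|\le\mu\sqrt\rho\,\|u\|+o(\tau),\qquad\|qAw+\mu\rho u\|=o(\tau).$$
Independence gives $\mathbb E\|z\|^2=q\|w\|^2$ and $\mathbb E\|Az\|^2\le\|qAw\|^2+(1+\delta)q\|w\|^2$. Therefore
$$(\mathbb E\|z\|^2)^{1/2}\le\mu\sqrt\rho\,\|u\|+o(\tau),\qquad(\mathbb E\|Az\|^2)^{1/2}\le\mu\sqrt{\rho^2+\rho}\,\|u\|+o(\tau).\tag{12}$$
Together with $\|h_{n+1}\|\le2\|w\|_{(D)}$, this shows that $\mathbb E\,\nu(r_{n+1})^2\le C\tau^2$. Separating the $D$ largest entries of $w$ from the rest gives
$$\mathbb E\|z\|_{(k)}^2\le(q+k/D)\|w\|_{(D)}^2=o(\tau^2).\tag{13}$$

We next bound $B(z-qw)$ by splitting into large and small entries, in the manner of Krahmer and Ward [15]. There is a set $\mathcal N$ of at most $(5eN/k)^k$ unit $k$-sparse vectors such that $\|a\|_{(k)}\le2\max_{v\in\mathcal N}|\langle v,a\rangle|$ for all $a$. For $v\in\mathcal N$, write $Bv=p_v+p_v'$, where $p_v$ holds the $D$ largest entries. Then $\|p_v\|\le\delta$ and $\|p_v'\|_\infty\le\delta/\sqrt D$.

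Apply Cauchy–Schwarz to $\langle p_v,z-qw\rangle$. For $\langle p'_v,z-qw\rangle$, symmetrize with random signs $\varepsilon_i$. Given $z$, the sum $\sum_i\varepsilon_i(p_v')_iz_i$ is subgaussian with variance proxy $\delta^2\|z\|^2/D$. It follows that
$$\mathbb E\|B(z-qw)\|_{(k)}^2\le C\delta^2\Bigl(1+\frac{\log|\mathcal N|}{D}\Bigr)q\|w\|^2=o(\tau^2).$$
Since $Gz=A^\top(qAw)+B(z-qw)+(z-qw)$, we conclude that
$$\mathbb E\|Gz+\mu\rho A^\top u\|^2_{(k)}=o(\tau^2).\tag{14}$$

*A two-dimensional recursion.* Fix a horizon $T$ and any starting vector, and let $\nu_0=\nu(r_0)$. Let $\Delta$ denote any bound of the form $o(1)\nu_0+C_T\|e\|$. Write $a\approx a'$ if $\|a-a'\|_{(k)}$ has $L^2$ norm at most $\Delta$. Put $g_n=-\rho^{-1/2}Gz_n$. By (13), (14) and $Gh_n\approx h_n$, for $1\le n<T$,
$$\begin{pmatrix}w_{n+1}\\ g_{n+1}\end{pmatrix}\approx\Sigma\begin{pmatrix}h_n\\ g_n\end{pmatrix},\qquad\Sigma=\begin{pmatrix}1-\mu&\mu\sqrt\rho\\ \mu\sqrt\rho&-\mu\rho\end{pmatrix},\tag{15}$$
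where $\Sigma$ acts on each coordinate. The characteristic polynomial of this symmetric matrix takes the values $\mu$, $-\mu\rho$ and $2-\mu-2\mu\rho$ at $1$, $0$ and $-1$. Hence $\|\Sigma\|<1$ in case (a) and $\|\Sigma\|>1$ in case (b).

Let $\alpha_n$ be the $L^2$ norm of $\max\|(P_Uw_n,P_Ug_n)\|$, the maximum being over $U\subset S^c$ with $|U|\le k$. Let $\sigma_n$ be the $L^2$ norm of $\|(P_Sw_n,P_Sg_n)\|$. By (1) and (15),
$$\alpha_{n+1}\le\|\Sigma\|\alpha_n+\Delta,\qquad\sigma_{n+1}\le\|\Sigma\|(\sigma_n+\alpha_n)+\Delta,\qquad(\mathbb E\|h_n\|^2)^{1/2}\le\sigma_n+2\alpha_n.\tag{16}$$

(a) Here $\mu^2(\rho^2+\rho)<1-\mu^2/4$, so $\theta_0=\max\{\|\Sigma\|,\mu\sqrt{\rho^2+\rho}\}<1$. Since $\alpha_1,\sigma_1\le C\nu_0+\Delta$, (16) bounds $\|h_n\|$ in $L^2$ by $Cn\theta_0^n\nu_0+\Delta$. Combining (12) with $\|Ar_n\|\le2\|h_n\|+\|Az_n\|$ then gives
$$(\mathbb E\,\nu(r_T)^2)^{1/2}\le CT^2\theta_0^T\nu_0+\Delta.$$
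Take $T$ large, then $m$ large, and iterate over blocks of length $T$.

(b) Take $\|x\|=1$. From the zero start, (15) also holds for $n=0$, with $h_0=-x$ and $g_0=0$. Thus $\alpha_1=o(1)$, and (16) gives $\alpha_n=o(1)$ for $n\le T$. By (1) and (13), $h_n\approx w_n$. Hence $h_n\approx-(\Sigma^n)_{11}x$. Since $\Sigma_{12}\ne0$, both eigenvectors of $\Sigma$ have a nonzero first coordinate. So $(\Sigma^n)_{11}\ge c\|\Sigma\|^n$ for even $n$, and $\|r_n\|\ge\|h_n\|$ completes the proof. ☐

When $m=o(N)$, the hypotheses of Theorem 3 hold with high probability for Gaussian and Rademacher matrices if $k\log^2(eN/k)=o(m)$. They also hold for rescaled, randomly subsampled Hadamard matrices if $k\log^5N=o(m)$ [5, Chs. 9 and 12]. For $\mu<2/3$, the theorem allows more extra indices than there are measurements.

Finally, the independence of the hints from the data cannot be dropped. IHT with a fixed step size is known to be prone to instability [16], and the following short argument quantifies this.

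**Proposition 4.** *Let $A$ be Gaussian as above, let $\mu=1$, and let $R_n$ index the $\tilde k$ entries of $b_n$ of largest magnitude outside $\Gamma_n$. There is an absolute constant $C$ such that, if $\tilde k\log(eN/\tilde k)\ge Cm$, then with probability at least $1-e^{-m/2}$ we have $\|y-Ax^{(n)}\|\ge5^n\|y\|$ for all $y$ and $n$.*

*Proof.* Let $g$ be a standard Gaussian vector in $\mathbb R^N$. By Gordon's inequality and concentration [12], with the stated probability,
$$\min_{\|u\|=1}\|A^\top u\|_{(\tilde k)}\ge m^{-1/2}\,\mathbb E\|g\|_{(\tilde k)}-2.$$
Since $\mathbb E\|g\|_{(\tilde k)}\ge c\sqrt{\tilde k\log(eN/\tilde k)}$, the right side is at least $4$ for large $C$.

Put $u_n=y-Ax^{(n)}$. Suppose that $\|x^{(n)}\|$ and $\|y\|$ are at most $\|u_n\|$, as is true for $n=0$. Then $X=\|x^{(n+1)}\|=\|x^{(n)}+A^\top u_n\|_{(k+\tilde k)}\ge3\|u_n\|$, and
$$X^2=\langle x^{(n+1)},x^{(n)}\rangle+\langle Ax^{(n+1)},u_n\rangle\le\bigl(X+\|Ax^{(n+1)}\|\bigr)\|u_n\|.$$
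Thus $\|Ax^{(n+1)}\|\ge2X$, and $\|u_{n+1}\|\ge2X-\|u_n\|\ge\max\{X,5\|u_n\|\}$. This closes the induction. ☐

## IV. Numerical Values

The thresholds of Theorem 2 can be computed from (4), without simulation. The number $\rho_L$ is the smallest positive root of either $\det(I-M)=0$ or $\beta=1$.

| $L$ | $\det(I-M)$ | $\beta$ | $\rho_L$ |
|---|---|---|---|
| 1 | $1-2\rho$ | $\rho+\rho^2$ | $1/2$ |
| 2 | $1-2\rho$ | $\rho^2+4\rho^3+\rho^4$ | $1/2$ |
| 3 | $(1+\rho)(1-\rho-3\rho^2)$ | $2\rho^3+16\rho^4+11\rho^5+\rho^6$ | $(\sqrt{13}-1)/6\approx0.434$ |
| 4 | $1-4\rho^2-7\rho^3+3\rho^4-\rho^5$ | $5\rho^4+65\rho^5+85\rho^6+22\rho^7+\rho^8$ | $\approx0.388$ |
| $\to\infty$ | | | $3-2\sqrt2\approx0.172$ |

The two equations describe different failures. The matrix $M$ governs error that leaves the support of the signal, passes through the hint coordinates and returns. This sets the threshold for $L\le3$. The factor $\beta$ governs error handed directly from one hint to the next, and it sets the threshold for $L=4$. Using each hint twice costs no capacity.

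## V. Conclusions

For Gaussian matrices in the regime (2) and unit step size, each extra index chosen independently of the matrix costs between $2$ and $3+2\sqrt2$ measurements, with no logarithmic factor. When $m=o(N)$, fresh random hints attain the lowest cost, and Theorem 2 gives the cost for every refresh period. A fixed hint attains the highest.

Two limitations remain. The growth estimates in Theorems 1–3 let $m\to\infty$ before $n\to\infty$. Above the threshold, they show that the error exceeds any prescribed multiple of $\|x\|$ after a bounded number of iterations, but they do not describe the entire trajectory in a fixed dimension. Also, our thresholds do not apply to hints computed from the same measurements, such as the shared estimates of [2, 3]. Proposition 4 shows that some restriction on such hints is necessary.
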